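# A Limited-Memory Method with Polynomial Finite Termination for Affine Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conjugate gradient method stores a few vectors and terminates within a number of steps that depends only on the dimension. We prove that both properties survive box constraints, provided that the time spent on discrete computation is not counted. Let $F$ be an affine operator on $\mathbb R^n$, and let the box be bounded or $F$ be monotone. In exact arithmetic, our method solves the variational inequality, or shows that it has no solution, with $O(n^5)$ evaluations of $F$ and $O(n^6)$ further arithmetic operations, whatever the data. It stores $O(n)$ real numbers and polynomially many bits. Active sets are chosen by a rule that sees only signs and runs in polynomial space, but may take exponential time. In finite precision, a normalized monotone affine problem on a cube is solved to accuracy $\varepsilon$ with $O(n\log(n/\varepsilon))$ bits and $n^{O(1)}$ evaluations, independently of $\varepsilon$. As a consequence of the main theorem, linear programming has algebraic computation trees of polynomial depth, and a negative answer to Smale's ninth problem would imply $\mathrm P\ne\mathrm{PSPACE}$. We also give a sign-based pivoting rule that solves nondegenerate P-matrix complementarity problems in $O(n^5)$ pivots.

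**Key words:** *limited memory, finite termination, variational inequality problem, complementarity problem, algebraic computation tree*

**Mathematics Subject Classification:** *90C33, 90C60, 68Q25*

## 1 Introduction

Variational inequalities give a common form to constrained optimization, complementarity and equilibrium problems. Given a closed convex set $\Omega\subset\mathbb R^n$ and an operator $F$, the problem $\mathrm{VI}(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$

We study the case

$$F(x)=Ax+b,\qquad \Omega=\{x\mid l_i\le x_i\le u_i\},\qquad -\infty\le l_i<u_i\le\infty, \tag{1.2}$$

where $F$ is available only through its values. The operator is monotone if $A+A^\top$ is positive semidefinite. Problem (1.2) includes linear programming, convex quadratic programming and the monotone linear complementarity problem (LCP).

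Wang, Cai and Han [32] proposed a limited-memory projection method for monotone problems as a counterpart of the conjugate gradient (CG) method, and proved that it converges. On a symmetric positive definite linear system, CG does more: it stops after at most $n$ steps, regardless of the condition number [11]. Can a method with a few vectors keep a polynomial bound of this kind under constraints?

The known methods do not give such a bound. Active-set versions of CG terminate finitely, but their rate estimates depend on the condition number (see [3, 23], and [25] for recent work). Classical complementary pivoting methods can take exponentially many steps [21]. The polynomial bounds for interior point methods depend on the accuracy or on numerical parameters of the data [13, 17]. Even for linear programming, the bound of [29] depends on the entries of the matrix. Whether real linear inequalities can be decided in polynomial time, at unit cost per arithmetic operation, is Smale's ninth problem [26]. Traub and Woźniakowski [31] conjectured that they cannot.

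Memory has also been studied as a resource in its own right. For general convex minimization there are trade-offs between memory and oracle calls [1, 18]. Linear systems and linear programs admit algorithms with nearly linear space, whose costs depend on the precision [16].

In this paper we answer the question affirmatively in a model that counts all work on real numbers, but not the time needed to decide, from the outcomes of earlier comparisons, what to compute next. The results are as follows.

* If $\Omega$ is bounded or $F$ is monotone, then (1.2) is solved exactly with $O(n^5)$ evaluations, $O(n^6)$ further arithmetic operations, $O(n)$ real registers and polynomially many bits (Theorem 3.4).
* For monotone problems on a cube with normalized data, a constant number of vectors at working precision and $n^{O(1)}$ evaluations suffice for every accuracy (Theorem 3.6).
* Linear programming and convex quadratic programming have algebraic computation trees of polynomial depth. They have strongly polynomial algorithms if $\mathrm P=\mathrm{PSPACE}$ (Corollary 4.1).
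* An LCP with a P-matrix is solved by inspecting the signs of $O(n^3)$ basic solutions. If it is nondegenerate, $O(n^5)$ pivots on infeasible variables suffice (Theorem 4.3).

The decisions are made in polynomial space and may take exponential time. Thus we do not solve Smale's problem, and the method is not meant for practical use.

Our method is a pivoting method, and it uses its memory to choose active sets. It records the signs seen so far and considers all sign patterns of real instances that agree with them. It then simulates Lemke's method [14], deciding each step by a majority vote of these patterns. The votes need not describe any actual instance. However, any two of them hold together in some instance, and this prevents the simulation from cycling. One true computation at the last simulated basis either solves the problem or eliminates half of the patterns.

The ingredients have a history. Majority voting is the halving algorithm of learning theory [15], and its use with short certificates appears in [10]. That complementary pivoting depends only on signs is the basis of [30]. Polynomial-depth trees are known for problems described by linear tests [19], with transfer theorems to Boolean complexity [7]. For polynomial tests, Grigoriev [9] bounds the number of branchings but not the arithmetic, and the transfer theorem of [12] needs an assumption on arithmetic circuits. The $2^{O(n^3)}$ bound on the number of sign structures of P-matrix LCPs is in [6]. Whether their special structure helps to find the solution with fewer queries is asked in [33], where this is shown for a subclass. To our knowledge, no polynomial bound independent of the data was known in any of the four statements above.

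Section 2 collects facts on complementary pivoting and sign patterns. Section 3 describes and analyzes the method. Section 4 treats complementarity problems and games, and Section 5 concludes.

## 2 Preliminaries

We first fix the model. A method may evaluate $F$, perform the four arithmetic operations on real registers, and compare registers. It is directed by a Turing machine, called the *controller*, which receives only the outcomes of comparisons. We count evaluations, operations on real numbers, real registers and the space of the controller.

The problem $\mathrm{LCP}(M,q)$ of order $N$ is to find $z$ with

$$z\ge0,\qquad w=Mz+q\ge0,\qquad\langle z,w\rangle=0 .$$

To put (1.2) in this form, write $x_i=l_i+y_i$ if $l_i$ is finite, $x_i=u_i-y_i$ if only $u_i$ is finite, and $x_i=y_i-y_i'$ otherwise. Then $x=c+Ey$ with $y\ge0$. Coordinates with two finite bounds add constraints $Gy\le h$, where $h>0$. The Karush–Kuhn–Tucker conditions of (1.1) are $\mathrm{LCP}(M,q)$ with

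$$z=\begin{pmatrix}y\\ \lambda\end{pmatrix},\qquad M=\begin{pmatrix}E^\top AE&G^\top\\-G&0\end{pmatrix},\qquad q=\begin{pmatrix}E^\top F(c)\\h\end{pmatrix}. \tag{2.1}$$

Here $N\le2n$, and $M+M^\top$ is positive semidefinite if $F$ is monotone. Since $AEy=F(c+Ey)-F(c)$, a product with $M$ costs one evaluation and $O(N)$ operations.

If $q\ge0$, then $z=0$ is a solution, so we assume $q\not\ge0$. If $\Omega$ is bounded, let $d$ be $1$ on the first block of (2.1) and $0$ on the second. Otherwise let $d$ be the all-ones vector. Lemke's system is

$$w-Mz-dz_0=q(\eta):=q+(\eta,\eta^2,\dots,\eta^N)^\top,\qquad w,z,z_0\ge0, \tag{2.2}$$

where $\eta>0$ is sufficiently small. Its matrix is $T=[I,-M,-d]$. The variables $w_k$ and $z_k$ are *complements* of each other.

A set $B$ of $N$ variables is a *feasible basis* if the submatrix $T_B$ is nonsingular and the first nonzero entry in every row of $T_B^{-1}[q,I]$ is positive. Equivalently, $T_B^{-1}q(\eta)>0$. No basic solution of (2.2) is degenerate. Hence, for a feasible basis $B$ and a variable $j\notin B$, the solutions of (2.2) supported on $B\cup\{j\}$ form a segment or a ray. In the first case $B\cup\{j\}$ contains exactly one other feasible basis, and in the second case it contains none (see [2, Chapter 4]). The *outcome* of $(B,j)$ is that other basis, or the word "ray".

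**Definition 2.1.** A *state* is a set consisting of $z_0$ and one variable from each of $N-1$ complementary pairs. The remaining pair is *missing*. The *answer* at a state $B$ is $\bot$ if $B$ is not a feasible basis. Otherwise it consists of the outcomes of $(B,j)$ for the two variables $j$ of the missing pair.

An outcome is a state, a ray, or a feasible basis without $z_0$. A basis of the last kind is complementary, and its basic solution at $\eta=0$ solves the LCP. The following two properties hold for all real $M$ and $q$.

**(P1)** If the outcome of $(B,j)$ is a state $B'=B\cup\{j\}\setminus\{i\}$, then $B'$ is feasible, $i$ belongs to its missing pair, and the outcome of $(B',i)$ is $B$.

**(P2)** The two outcomes in an answer are not the same state, because they contain different members of the missing pair.

Let $r$ minimize $q_i(\eta)$ over the indices with $d_i=1$, and put $B_0=\{z_0\}\cup\{w_i\mid i\ne r\}$. This state is feasible. In every instance in which $B_0$ is feasible, the outcome of $(B_0,w_r)$ is a ray, called *primary*. An answer is *terminal* if one of its outcomes is a complementary basis or a ray other than the primary one.

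The next lemma is classical. We include the proof because we need it for rays that may lie off Lemke's path.

**Lemma 2.2.** *If $\Omega$ is bounded, the only ray among the outcomes is the primary one. If $\Omega$ is unbounded and $F$ is monotone, any other ray shows that* (1.1) *has no solution.*

*Proof.* Let the ray start at $(w,z,z_0)$ and have direction $(\hat w,\hat z,\hat z_0)\ge0$. All its points satisfy $w_iz_i=0$ for every $i$. If $z$ vanishes along the ray, then its support is $B_0\cup\{w_r\}$, and it is primary.

Let $\Omega$ be bounded, so that $E=G=I$. Then $\hat y=0$, and the first block of $\hat w$ has entries $\hat\lambda_i+\hat z_0$. If such an entry is positive, then $y_i=0$ along the ray. The upper bound on $y_i$ is then slack, so $\lambda_i=0$ along the ray. Thus $\hat\lambda=0$, which forces $\hat z_0>0$. All these entries are therefore positive, and $z$ vanishes along the ray.

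Now let $\Omega$ be unbounded, let $F$ be monotone, and let the ray not be primary. If $\hat z=0$, then $\hat w=d\hat z_0>0$ and $z$ vanishes along the ray. Hence $\hat z\ne0$. From

$$0=\langle\hat z,\hat w\rangle=\langle\hat z,M\hat z\rangle+\hat z_0\langle d,\hat z\rangle$$

we get $\hat z_0=0$ and $(M+M^\top)\hat z=0$. So $M^\top\hat z=-\hat w\le0$. Since $\langle\hat w,z\rangle=0$, we also have

$$0=\langle\hat z,w\rangle=\langle\hat z,q(\eta)\rangle+z_0\langle d,\hat z\rangle .$$

As $z_0>0$ and $q\le q(\eta)$, it follows that $\langle\hat z,q\rangle<0$. Therefore $\langle\hat z,Mz'+q\rangle<0$ for all $z'\ge0$, and the LCP has no solution. □

For fixed $d$, the *pattern* of $(M,q)$ is the list of signs of all $N\times N$ minors of $[T,q]$. By Cramer's rule, the pattern determines which bases are feasible. Hence it determines the answer at every state.

We use two results on $s\ge k$ polynomials of degree at most $D$ in $k$ real variables.

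* They have at most $(8eDs/k)^k$ sign vectors in $\{-,0,+\}^s$. This is Warren's theorem in the form given in [8].
* If their coefficients are integers of at most $L$ bits, these sign vectors can be listed in work space $(\log L)\,(k\log(sD))^{O(1)}$. See [24], and [12] for this formulation.

**Lemma 2.3.** *There are at most $2^{K(N)}$ patterns of order $N$, where $K(N)=2N(N+1)(N+3)$. They can be listed in work space polynomial in $N$.*

*Proof.* Take $k=N^2+N$, $D=N$ and $s=\binom{2N+2}{N}\le2^{2N+2}$. Then $8eDs/k\le2^{2N+6}$, which gives the count. The list of polynomials is exponentially long, but any of its coefficients can be recomputed in polynomial space when needed. □

## 3 The Algorithm and its Convergence

We first state the method. We then bound its iterations, evaluations and storage.

### 3.1 Algorithm

The method keeps a *record* of states and their true answers. Let $V$ be the set of patterns, over all real instances of order $N$, in which $B_0$ is feasible and which agree with the record. An answer at a state is its *majority answer* if more than half of the members of $V$ give it. A state may have no majority answer.

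---

**Algorithm 1** Limited-memory majority method.

1. Form $q$. If $q\ge0$, return $z=0$. Otherwise find $r$, and start with an empty record.
2. *Prediction.* Set $B=B_0$ and $j=z_r$. While $B$ has a majority answer in which the outcome of $(B,j)$ is a state $B'$, replace $j$ by the complement of the variable in $B\setminus B'$, and replace $B$ by $B'$.
3. *Probe.* Compute the true answer at $B$. If it is terminal, stop: return the solution given by a complementary basis, or report that no solution exists if it contains a nonprimary ray.
4. Add $B$ and its answer to the record, and go to Step 2.

---

**Remark 3.1.** Step 2 is performed by the controller and does not touch the data. The set $V$ is never stored. The probed state need not be feasible, and it need not lie on Lemke's path for the true instance.

### 3.2 Convergence analysis

Two subsets that each contain more than half of $V$ must intersect. Hence

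$$\textit{any two majority answers are given by a common real instance.} \tag{3.1}$$

**Lemma 3.2.** *Step 2 is finite. Its last state either has no majority answer or has a terminal majority answer.*

*Proof.* Let $B_0,B_1,\dots$ be the states visited. A majority answer at $B_0$ is not $\bot$, and its outcome for $w_r$ is the primary ray.

Suppose that $t\ge1$ and that $B_t$ has a majority answer. Apply (3.1) to $B_{t-1}$ and $B_t$. By (P1), the majority answer at $B_t$ is not $\bot$, and one of its outcomes is $B_{t-1}$. Step 2 follows the other outcome.

Suppose that a state repeats, and choose $B_v=B_t$ with $t<v$ and $v$ minimal. This state has a majority answer, since the loop continued from $B_t$. By the previous paragraph, $B_{v-1}$ is one of its outcomes. So $B_{v-1}=B_{t+1}$, or $t\ge1$ and $B_{v-1}=B_{t-1}$. The second case contradicts the minimality of $v$. In the first case, minimality and $B_{t+1}\ne B_t$ give $v=t+2$. Then both outcomes at $B_{t+1}$ equal $B_t$, which contradicts (P2).

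No state repeats, so the loop ends at some pair $(B,j)$. If $B$ has a majority answer, this answer is not $\bot$, and its outcome for $j$ is not a state. That outcome is not the primary ray, because $B_0$ is visited only once, with $j=z_r$. The answer is therefore terminal. □

Next we show that a probe needs only a few vectors.

**Lemma 3.3.** *The true answer at a state can be computed with $O(N^2)$ evaluations of $F$, $O(N^3)$ further operations and $O(N)$ real registers.*

*Proof.* Put $C=T_B$. A product with $C$ costs one evaluation and $O(N)$ operations. For each $i$, generate $Ce_i,\dots,C^Ne_i$ in turn, keeping only the current vector, and add their $i$th entries to $N$ running sums. This gives $\operatorname{tr}C^k$ for $1\le k\le N$. Newton's identities then give

$$\det(tI-C)=t^N+c_1t^{N-1}+\dots+c_N .$$

If $c_N=0$, the answer is $\bot$. Otherwise the Cayley–Hamilton theorem gives

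$$C^{-1}v=-c_N^{-1}\left(C^{N-1}+c_1C^{N-2}+\dots+c_{N-1}I\right)v, \tag{3.2}$$

which Horner's rule evaluates with $N-1$ products.

Use (3.2) to generate the columns of $C^{-1}[q,I]$ one at a time. To decide feasibility, keep the sign of the first nonzero entry of each row.

To find the outcome of $(B,j)$, compute $p=C^{-1}T_j$. If $p\le0$, the outcome is a ray. Otherwise start with the rows for which $p_i>0$. For each successive column $v$ of $C^{-1}[q,I]$, retain only those remaining rows that minimize $v_i/p_i$. Exactly one row survives, and it identifies the leaving variable. In total, (3.2) is used $O(N)$ times. □

**Theorem 3.4.** *Let $F$ and $\Omega$ be as in* (1.2)*, and assume that $\Omega$ is bounded or $F$ is monotone. In exact arithmetic, Algorithm 1 returns a solution of* (1.1) *or correctly reports that there is none. It uses*

1. *at most $K(N)+1=O(n^3)$ probes;*
2. *$O(n^5)$ evaluations of $F$ and $O(n^6)$ further operations on real numbers;*
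3. *$O(n)$ real registers and a controller with space polynomial in $n$.*

*These bounds do not depend on $A$, $b$, $l$ or $u$.*

*Proof.* The output is correct by Lemma 2.2.

Consider a probe whose true answer is not terminal. By Lemma 3.2, either the probed state has no majority answer, or its majority answer differs from the true one. In both cases at most half of $V$ gives the true answer. So Step 4 reduces $|V|$ by a factor of at least two.

The true pattern always remains in $V$. By Lemma 2.3, there are at most $K(N)$ nonterminal probes. Lemma 3.3 now gives the bounds on evaluations, operations and registers. The final solution costs one more use of (3.2), with the complementary basis.

It remains to implement Step 2. The record has $O(N^4)$ bits. By Lemma 2.3, any requested entry of any listed pattern can be recomputed in polynomial space. The answer of a pattern at a state depends on polynomially many of its entries. Thus the controller can run through the patterns, test their membership in $V$, and count those that give a specified answer. The counters have $O(N^3)$ bits. The loop in Step 2 keeps only $B$ and $j$. □

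Real registers can hold long numbers, and Theorem 3.4 counts the bits of the controller separately. We now give a version in which every stored bit is counted.

**Lemma 3.5.** *Let $C$ be an integer matrix of order $N\ge2$ with entries of absolute value at most $2^L$, where $L\ge\log_2N$. If its columns can be generated on request, then $\det C$ can be computed with $O(NL)$ bits of space and $O(N^4)$ requests.*

*Proof.* Take the first $N+1$ primes greater than $N$, and let $m_k$ be the least power of the $k$th prime that exceeds $N2^L$. Each $m_k$ has $O(L)$ bits. The integers $1,\dots,N$ are invertible modulo $m_k$, so the trace computation in Lemma 3.3 gives $\det C \bmod m_k$. It stores $O(N)$ residues and uses $N^2$ products, each requiring $N$ column requests.

The product of the moduli exceeds $2|\det C|$ and has $O(NL)$ bits. Chinese remaindering recovers the determinant. □

We measure accuracy by $\operatorname{gap}(x)=\max_{y\in\Omega}\langle F(x),x-y\rangle$.

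**Theorem 3.6.** *Let $\Omega=[-1,1]^n$, and let $F(x)=Ax+b$ be monotone, with all entries of $A$ and $b$ in $[-1,1]$. Suppose that values of $F$ are returned to any requested precision under a fixed rounding rule. For every $\varepsilon\in(0,1/2)$, a deterministic method finds $x\in\Omega$ with $\operatorname{gap}(x)\le\varepsilon$ using $O(n\log(n/\varepsilon))$ bits of space in total and $n^{O(1)}$ evaluations. The bound on evaluations is independent of $\varepsilon$.*

*Proof.* We may assume $n\ge2$. Let $L$ be a sufficiently large constant multiple of $\log(n/\varepsilon)$. Rounded values of $F(0)$ and $F(e_j)$ give fixed $L$-bit approximations of $b$ and of the $j$th column of $A$. Adding $O(n2^{-L})$ to the diagonal makes the approximating operator monotone.

These changes alter the gap by $O(n^22^{-L})$, and so does rounding a point to $L$ bits. It therefore suffices to solve the rounded problem to accuracy $\varepsilon/2$. We denote its data again by $A$ and $b$. Each column of $A$ can be regenerated with two evaluations.

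Fix a constant $a$ such that the controller of Theorem 3.4 uses at most $n^a$ bits. There are two cases.

*Case 1: $L\ge n^a$.* Run Algorithm 1, whose controller now fits in the available space. Each answer is determined by polynomially many minors of $[T,q]$. After scaling the entries to integers, compute these minors by Lemma 3.5, keeping only their signs. At termination, compute the coordinates of the solution one at a time by Cramer's rule, and round them. This takes $O(nL)$ bits and $n^{O(1)}$ evaluations.

*Case 2: $L<n^a$.* We use standard path following [13, 22], implemented in small space in the spirit of [16]. Put

$$\phi(x)=-\sum_i\log(1-x_i^2),\qquad H(x)=\nabla^2\phi(x),\qquad \|v\|_x^*=\|H(x)^{-1/2}v\| .$$

We maintain $\|\rho\|_x^*\le1/5$ for the residual $\rho=F(x)/\mu+\nabla\phi(x)$. This holds initially with $x=0$ and $\mu=10\sqrt n$.

Let $p$ solve $(A+\mu H(x))p=-\mu\rho$. Monotonicity gives $\|H(x)^{1/2}p\|\le1/5$. The residual at $x+p$ is $\nabla\phi(x+p)-\nabla\phi(x)-H(x)p$. By self-concordance [22], $x+p$ is interior and this residual has norm at most $(1/5)^2/(4/5)^2=1/16$ there.

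Now divide $\mu$ by $1+\theta$, where $\theta=1/(20\sqrt n)$. Since $\|\nabla\phi(x)\|_x^*\le\sqrt n$ at every interior point, the new residual has norm at most $(1+\theta)/16+1/20<1/8$.

The invariant implies

$$F_i(x)=-\mu\,\frac{2x_i-\xi_i}{1-x_i^2},\qquad|\xi_i|\le\frac25 .$$

Considering $|x_i|\ge1/2$ and $|x_i|<1/2$ separately, we obtain

$$\operatorname{gap}(x)=\sum_i\big(x_iF_i(x)+|F_i(x)|\big)\le3n\mu .$$

So $O(\sqrt nL)$ steps suffice.

The same formula and $|F_i(x)|=O(n)$ show that $1-x_i^2$ is at least a constant multiple of $\mu/n$. Also $\|(A+\mu H(x))^{-1}\|\le1/(2\mu)$. Thus all sensitivities are polynomial in $n/\varepsilon$, and the margin between $1/8$ and $1/5$ permits rounding the iterates and the linear system to $O(L)$ bits. Each rounded system is solved by Cramer's rule and Lemma 3.5. The space is $O(nL)$, and the number of evaluations is $n^{O(1)}L\le n^{O(1)}$. □

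## 4 Applications

### 4.1 Complementarity problems

An *algebraic computation tree* has nodes that perform one arithmetic operation or branch on the sign of a computed number. Its depth counts both kinds of nodes.

**Corollary 4.1.** *Monotone LCPs of order $N$ with arbitrary real data are solved, or shown to have no solution, by algebraic computation trees of depth $O(N^6)$. The same holds for linear and convex quadratic programs with $N$ variables and constraints in total. If $\mathrm P=\mathrm{PSPACE}$, all these problems have strongly polynomial algorithms. In particular, a negative answer to Smale's ninth problem implies $\mathrm P\ne\mathrm{PSPACE}$.*

*Proof.* The optimality conditions of these programs are monotone LCPs of order $O(N)$. Feasibility of linear inequalities is the case of a zero objective.

When $M$ is given, a probe costs $O(N^3)$ operations by Gaussian elimination. Each state chosen in Step 2 is a function of the outcomes of earlier comparisons, so it can be built into the tree. Theorem 3.4 gives depth $O(N^6)$.

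If $\mathrm P=\mathrm{PSPACE}$, each bit of the next state is computable from the record in polynomial time. On rational inputs, Gaussian elimination keeps the intermediate numbers of polynomial size [4]. □

We next consider $\mathrm{LCP}(M,q)$ of order $n$ where $M$ is a *P-matrix*, that is, all its principal minors are positive. Each $S\subset[n]:=\{1,\dots,n\}$ determines a basic solution with $w_i=0$ for $i\in S$ and $z_i=0$ for $i\notin S$. Let $o(S)$ be the set of indices whose basic variable is negative. The goal is to find $S$ with $o(S)=\emptyset$.

The problem is *nondegenerate* if no basic variable is ever zero. An *admissible pivot* replaces $S$ by the symmetric difference $S\triangle\{i\}$ for some $i\in o(S)$. For nondegenerate problems, the maps $o$ are the realizable unique sink orientations [27, 33]. The general algorithms of [28] for such orientations inspect exponentially many sets. The following property is known [27].

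**Lemma 4.2.** *If the basic solutions of $S$ and $S'$ differ, then their $i$th basic variables have strictly opposite signs for some $i\in S\triangle S'$.*

*Proof.* Since $z\ne z'$ and $M$ is a P-matrix, $(z_i-z_i')(w_i-w_i')>0$ for some $i$ [2, Section 3.3]. This product vanishes outside $S\triangle S'$. On $S\triangle S'$ it is the negative of the product of the two basic variables. □

**Theorem 4.3.** *Let $M$ be a P-matrix of order $n$.*

1. *A deterministic rule finds a solution after inspecting $o(S)$ for at most $K(n)+1=O(n^3)$ sets $S$. If $M$ is symmetric, it can be implemented in exact arithmetic by CG with $O(n^4)$ evaluations of $Mz+q$ and $O(n)$ real registers.*
2. *If the problem is nondegenerate, a deterministic rule reaches the solution from any starting set by $O(n^5)$ admissible pivots. It sees only the values of $o$ at the sets it visits.*

*The time needed to evaluate these rules is not counted.*

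*Proof.* Let $V$ be the set of maps $o$ of P-matrix problems that agree with the record. For part 2, use only nondegenerate problems. Each map is determined by a pattern, so initially $|V|\le2^{K(n)}$. Call $S$ *decided* if more than half of $V$ gives the same value at $S$, and denote that value by $o^*(S)$. Property (3.1) again holds.

We simulate Murty's least-index method [20] through a recursive procedure $R(k,S)$.

* $R(0,S)$ returns $S$ if $S$ is decided. Otherwise the whole simulation is interrupted at $S$.
* For $k\ge1$, compute $U=R(k-1,S)$. Return $U$ if $k\notin o^*(U)$. Otherwise return $U'=R(k-1,U\triangle\{k\})$.

We claim that a returned set is decided, agrees with $S$ outside $[k]$, and has no element of $[k]$ in its value of $o^*$. By induction, only $k\notin o^*(U')$ needs proof.

Take an instance that has both values $o^*(U)$ and $o^*(U')$. Its two basic solutions differ, because the negative $k$th basic variable of $U$ is nonbasic in $U'$. Lemma 4.2 gives an index in $U\triangle U'\subset[k]$ with opposite signs. Both basic variables are nonnegative at each index below $k$, so this index is $k$. This proves the claim.

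Thus $R(n,S)$ produces either an undecided set or a decided set with $o^*=\emptyset$. Inspecting that set either solves the problem or halves $V$, which proves the first bound. A symmetric P-matrix is positive definite, so CG finds each basic solution with $O(n)$ evaluations. This proves part 1.

For part 2, let $S_0$ be the current set and simulate $R(n,S_0)$. Suppose first that the simulation is interrupted. The pending second recursive calls give indices $k_1>\dots>k_m$ and sets

$$U_t=R(k_t-1,S_{t-1}),\qquad k_t\in o^*(U_t),\qquad S_t=U_t\triangle\{k_t\}\qquad(1\le t\le m),$$

where $S_m$ is undecided. We move through $U_1,S_1,\dots,U_m,S_m$ by true pivots, inspecting $o$ at every set on the way. The phase ends as soon as a set is undecided or its true value differs from $o^*$. In either event, recording that value halves $V$.

Suppose that the phase has not ended and that we are at $W\ne U_t$, with $W\triangle U_t\subset[k_t-1]$. Both sets are decided. By nondegeneracy, (3.1) and Lemma 4.2, some $i\in W\triangle U_t$ belongs to exactly one of $o^*(W)$ and $o^*(U_t)$. It does not belong to $o^*(U_t)$, so it belongs to $o^*(W)=o(W)$. The pivot on $i$ is admissible and brings us closer to $U_t$. At $U_t$, the pivot on $k_t$ is admissible. The phase therefore ends after at most $k_1+\dots+k_m\le n(n+1)/2$ pivots.

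If the simulation instead returns a set $U$, we move toward $U$ in the same way. Within $n$ pivots we reach the solution or halve $V$. There are at most $K(n)+1$ phases, which proves part 2. □

### 4.2 Generalized Nash equilibrium problems

Consider a game with $n$ variables in total. Each player has a quadratic cost that is convex in that player's own variables, and a box of strategies. The operator $F$ formed from the players' partial gradients is affine. Let $\Omega$ be the product of the boxes.

**Corollary 4.4.** *The following hold in the model of Theorem 3.4.*

1. *If $\Omega$ is bounded, an exact Nash equilibrium is found with $O(n^5)$ evaluations of $F$ and $O(n)$ real registers, without monotonicity.*
2. *Suppose that $F$ is monotone and that the players share $m$ constraints $Cx\le g$, with products by $C$ and $C^\top$ available. Then a variational equilibrium is found, or shown not to exist, with $O((n+m)^5)$ evaluations and products and $O(n+m)$ real registers.*

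*Proof.* In part 1, the equilibria are the solutions of $\mathrm{VI}(F,\Omega)$. In part 2, variational equilibria [5] and their multipliers are the solutions of the variational inequality with operator

$$(x,\lambda)\mapsto\big(F(x)+C^\top\lambda,\ g-Cx\big)$$

on $\Omega\times\mathbb R^m_+$. This operator is affine and monotone. Apply Theorem 3.4 in both cases. □

The two-person game tested in [32] falls under part 2.

## 5 Conclusions

For affine variational inequalities on boxes that are bounded, or whose operator is monotone, a constant number of real vectors is compatible with exact termination after polynomially many evaluations and arithmetic operations. The bound depends only on the dimension, as it does for CG. The price is a discrete controller with polynomial space and possibly exponential running time.

Two questions remain. The first is how close the number of evaluations can come to the $n$ steps of CG. The second is whether the controller can be replaced by an efficient one, which for monotone problems would settle Smale's ninth problem.
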